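\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\ba{\bm{a}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}\def\bv{\bm{v}}
\def\bze{\bm{\zeta}}\def\bxi{\bm{\xi}}
\def\BI{\bm{I}}\def\BM{\bm{M}}\def\BP{\bm{P}}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\F{\mathbb{F}}\def\T{\mathbb{T}}\def\E{\mathbb{E}}
\def\X{\mathcal{X}}\def\D{\mathcal{D}}\def\MR{\mathcal{R}}\def\EV{\mathcal{E}}
\def\les{\lessapprox}\def\ges{\gtrapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}

\title{A loss function without spurious local minima for quadratic equations that are mostly wrong or come from several signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
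\begin{document}
\maketitle

\begin{abstract}
We consider quadratic equations $|\ba_k^*\bx|^2=y_k$, $k=1,\cdots,m$, with real or complex Gaussian vectors $\ba_k$ of length $n$. When one real vector satisfies all the equations, Li, Cai and Wei constructed a loss function without spurious local minima for $m\gtrsim n$. We remove the assumption that the system is consistent. Only a fraction $p>0$ of the equations need be correct, and the others may have arbitrary right-hand sides fixed independently of the $\ba_k$. The correct equations may come, without labels, from any bounded number of signals, each owning a fixed share of them. For $m\gtrsim n/p^2$ we construct a loss function whose local minimizers are, with high probability, exactly the signals up to a global phase. Every other critical point has a negative directional curvature. No condition is imposed on the norms of the signals or on the distances between them.
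\end{abstract}

\section{Introduction}\label{sec:intro}
Phase retrieval asks for a vector $\bx\in\F^n$, where $\F=\R$ or $\C$, given the intensities
\begin{equation}\label{eq:classical}
y_k=|\ba_k^*\bx|^2,\qquad k=1,\cdots,m.
\end{equation}
For Gaussian $\ba_k$ it can be solved by convex relaxation \cite{CSV}, or by gradient methods started from a spectral estimate \cite{CLS,CC}. A stronger kind of guarantee is that a loss function has no spurious local minima at all, so that no special starting point is needed.

Sun, Qu and Wright \cite{SQW} proved this for the least squares loss when $m\gtrsim n\log^3n$, and the condition was later weakened to $m\gtrsim n\log n$ \cite{CHLW3}. Li, Cai and Wei \cite{LCW} reached the optimal order $m\gtrsim n$ in the real case by inserting an activation function into that loss. The same order has since been obtained for several amplitude and quotient losses \cite{CHLW1,CHLW2}, and overparametrized losses are analyzed in \cite{McRae}. These results concern systems that one vector satisfies exactly or approximately.

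Less is known when some equations are simply wrong. The algorithms in \cite{ZCL,DR,DB} tolerate a minority of outliers and rely on a spectral initialization. Zheng and Xue \cite{ZX} study the landscape of a smoothed $\ell_1$ loss under infrequent corruptions. For the $\ell_1$ loss itself, the favorable population landscape need not pass to the sample \cite{WDJ}. For \emph{linear} equations much more is possible: a fraction $p$ of correct equations suffices when $m\gtrsim n/p^2$, provided the outliers are independent of the design \cite{DNS}.

A system may also be inconsistent because its equations come from several signals. The linear version of this problem is mixed linear regression. The methods in \cite{ZJD,LL,CLSong} use moment computations to get near a solution, and their guarantees depend on the separation of the signals. We know of no result that excludes spurious local minima for quadratic equations with a majority of outliers, or with several unlabeled signals. This paper treats both at once, over both fields, with $m$ proportional to $n$.

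\subsection{Motivation and main result}
Let $n\ge2$, let $d=\dim_\R\F\in\{1,2\}$, and let $\T=\{\theta\in\F:|\theta|=1\}$ carry the uniform probability measure $d\theta$. The vectors $\ba_k$ are independent standard Gaussian vectors in $\F^n$, with $\E\,\ba_k\ba_k^*=\BI$.

Fix an integer $K\ge1$ and numbers $p,w\in(0,1]$. Before the $\ba_k$ are drawn, the indices are partitioned into sets $S_0,S_1,\cdots,S_r$ with $1\le r\le K$, and arbitrary numbers $y_k^\circ\ge0$ are assigned to $k\in S_0$. The remaining equations come from nonzero signals $\bx_1,\cdots,\bx_r$:
\begin{equation}\label{eq:model}
y_k^\circ=|\ba_k^*\bx_j|^2\quad(k\in S_j,\ j\ge1).
\end{equation}
With $p_j=|S_j|/m$, we assume that
\begin{equation}\label{eq:shares}
p_*:=p_1+\cdots+p_r\ge p,\qquad p_j\ge w\,p_*\quad(j\ge1).
\end{equation}
The set to be recovered is $\X=\{\theta\bx_j:\theta\in\T,\ 1\le j\le r\}$. The loss may use the bounds $K,p,w$, but the partition, the number $r$ and the proportions $p_j$ are unknown. We observe a vector $\by\in\R_+^m$ that agrees with $\by^\circ$ except possibly in a few entries, and we write $b_k=\sqrt{y_k}$. Problem \eqref{eq:classical} is the case $K=p=w=1$.

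Least squares is not a useful starting point here. For two orthonormal signals with equal shares, its expectation is invariant under rotations of their span. Instead, we use the data to evaluate a potential generated by charges placed on $\X$. If this potential decays fast enough, the maximum principle forbids local maxima away from the charges.

\paragraph{The activation function.} Identify $\F$ with $\R^d$ and let $\Delta$ be the Laplacian. Put $q=2K+1$, $\beta=q+d/2$, and
\begin{equation}\label{eq:h}
h(u)=\frac{\Delta^q\gamma(u)}{\Delta^q\gamma(0)},\qquad \gamma(u)=e^{-d|u|^2/2},\qquad G(s)=(1+s)^{-\beta}.
\end{equation}
Thus $h$ is a radial polynomial times a Gaussian. It is chosen because $\E\,h(\ba_k^*\bv)=G(\|\bv\|^2)$; see Lemma~\ref{lem:h}. The other parameters are
\begin{equation}\label{eq:par}
L=2^K/w,\qquad \tau=\tfrac{w}{8}\,4^{-\beta},\qquad \eta=L^{-C_0},\qquad \lambda=\eta^2p,\qquad\delta=(d-1)\eta,
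\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\paragraph{The contribution of one equation.} For $\bz\in\F^n$ and a scale $\sigma>0$, write $t=(\sigma^2+\|\bz\|^2)^{1/2}$ and $N=(t/\sigma)^{d-1}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_k=N\left[\int_\T h\Big(\frac{\ba_k^*\bz-\theta b_k}{\sigma}\Big)d\theta-\Big(\frac\sigma t\Big)^{2\beta}h\Big(\frac{b_k}{t}\Big)\right],\qquad
\chi_k=\frac{\sigma^2+y_k}{\sigma^2+y_k+\delta^2t^2}.
\end{equation}
The subtracted term gives $\Gamma_k$ mean zero for every outlier, whatever its value. In the real case $N=\chi_k=1$.

\paragraph{Calibration.} The subtraction also affects the correct equations, and one scalar function restores what they lose. Fix a smooth convex function $T$ that vanishes on $(-\infty,\lambda]$ and has slope $1$ on $[2\lambda,\infty)$. Set
\begin{equation}\label{eq:cal}
\BM(t)=\frac1m\sum_{k=1}^mh\Big(\frac{b_k}t\Big)(\BI-\ba_k\ba_k^*),\qquad
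\hat c(t)=d\int_0^t\tr T(\BM(u))\,\frac{du}{u},\qquad \hat p=\hat c(\infty).
\end{equation}
Matrices like $\BM(t)$ are familiar from spectral initialization \cite{MM}. Only their eigenvalues enter \eqref{eq:cal}, so no estimate of the direction of a signal is built into the loss.

\paragraph{The loss function.} Let
\begin{equation}\label{eq:Phi}
\Phi(\bz,\sigma)=\frac1{\hat p}\left[\frac1m\sum_{k=1}^m\chi_k\Gamma_k+N\Big(\frac\sigma t\Big)^{2\beta}\hat c(t)\right].
\end{equation}
The loss is the squared scale at which $\Phi$ crosses the level $\tau$:
\begin{equation}\label{eq:loss}
f(\bz)=\sup\{\sigma^2:\ \Phi(\bz,\sigma)\le\tau\},\qquad\sup\emptyset=0.
\end{equation}
As in \cite{LCW}, the loss depends on $\bz$ only through the numbers $\ba_k^*\bz$ and $\|\bz\|$. Once $\hat c$ is known, evaluating $f$ takes one matrix-vector product and the solution of one scalar equation.

\begin{theorem}[Main result]\label{thm:main}
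There is an absolute constant $C$ with the following property. Assume \eqref{eq:shares} and
\[
m\ge L^{C}\,\frac{n}{p^2},\qquad L=2^K/w .
\]
With probability at least $1-\exp(-L^{-C}p^2m)$, the statements below hold simultaneously for all nonzero $\bx_1,\cdots,\bx_r\in\F^n$ and all $\by\in\R^m_+$ that differ from $\by^\circ$ in at most $L^{-C}p^2m$ entries.
\begin{enumerate}
\item The function $f$ is well defined and coercive, has an $L^C$-Lipschitz gradient, and is $C^\infty$ outside $\X$.
\item The local minimizers of $f$ are exactly the points of $\X$. All of them are global minimizers.
\item At every other critical point, $\lambda_{\min}(\nabla^2f)\le-L^{-C}$.
\end{enumerate}
\end{theorem}

For $\F=\R$ and $K=p=w=1$ this gives the conclusion of \cite[Theorem 1.1]{LCW}, for a different loss and uniformly in the signal. For $K=w=1$ it allows any fraction $1-p<1$ of outliers when $m\gtrsim n/p^2$, with an absolute constant and no logarithmic factor. For $K\ge2$ the signals may be linearly dependent, arbitrarily close together, or of very different sizes. The few entries in which $\by$ differs from $\by^\circ$ may be chosen with full knowledge of the $\ba_k$.

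We expect the order $n/p^2$ to be optimal for losses that can be minimized efficiently. In the real case, with outliers distributed like the correct measurements, the weak recovery threshold of \cite{MM} for spectral methods is $m=n/(2p^2)$. Appendix~\ref{app:lowdeg} records the corresponding barrier for low-degree polynomials. This is evidence only; we prove no lower bound for arbitrary losses.

Several ingredients have precedents. Minimizing an implicitly defined residual scale is the idea of S-estimators \cite{RY}. Chen, Li and Song \cite{CLSong} isolate the nearest component of a mixed linear regression through high moments of the Fourier transform of the residual distribution, and $h$ computes such a moment with a Gaussian window. Hermite expansions were used to design landscapes in \cite{GLM}, and Earnshaw's theorem was used to exclude local minima in \cite{PRSZ}. The factor $\chi_k$ tames a heavy tail, as the activation function of \cite{LCW} does. The main new step is an approximation of the potential, with two derivatives, that is uniform over all scales and is unaffected by the values of the outliers.

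\subsection{An illustration}\label{sec:illus}
Let $\mu$ be the probability measure on $\X$ that spreads mass $p_j/p_*$ uniformly over $\T\bx_j$. We will show that $\Phi$ is close to
\begin{equation}\label{eq:ideal}
\bar\Phi(\bz,\sigma)=N\int_\X G\Big(\frac{\|\bz-\bx\|^2}{\sigma^2}\Big)\mu(d\bx).
\end{equation}
To see why $h$ and $\tau$ depend on $K$, take $K$ real orthonormal signals with equal shares, allow any $\beta\ge1/2$, and use $\bar\Phi$ in \eqref{eq:loss}. The origin is a critical point. With $s=\sigma^{-2}$ determined by $G(s)=\tau$,
\[
\sigma^2\nabla^2_{\bz}\bar\Phi(0,\sigma)=2G'(s)\BI+\frac{4s}{K}G''(s)\sum_{j}\bx_j\bx_j^\top .
\]
This matrix is negative definite when $(2\beta+2)s<K(1+s)$, and then the origin is a spurious local minimizer. For the plain bump $h=\gamma$, where $\beta=1/2$, this happens for every $\tau\in(0,1)$ once $K\ge3$. For general $\beta$, avoiding it forces $\tau\le(1-\frac K{2\beta+2})^\beta\le e^{-K/6}$. This is the source of the factor $2^K$ in $L$.

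\subsection{Organization and notation}
Section~\ref{sec:results} describes the landscape of $f$. Section~\ref{sec:proofs} derives this description from five technical lemmas, which are proved in Section~\ref{sec:tech}. Section~\ref{sec:concl} lists open questions.

We regard $\F^n$ as a real Euclidean space with $\langle\bz,\bv\rangle=\mathrm{Re}\,\bz^*\bv$, and all derivatives refer to this structure. The letters $c,C$ denote positive absolute constants. We write $A\les B$, or $B\ges A$, if $A\le L^CB$ with $C$ \emph{independent of $C_0$}. Thus an error $\les\eta$ is negligible against a quantity $\ges1$ once $C_0$ is large. The symbol $\D$ denotes any product of at most two of the operators
\[
\sigma\partial_\sigma\qquad\text{and}\qquad\sigma\partial_{\bv}\quad(\|\bv\|=1),
\]
where $\partial_{\bv}$ acts on $\bz$. The empty product is included. Finally, $g$ is a standard Gaussian variable in $\F$.

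\section{Geometric landscape of the new function}\label{sec:results}
Put $\epsilon=\eta^3p$ and let $\EV$ be the event of Lemma~\ref{lem:uniform} for this $\epsilon$. In Sections~\ref{sec:results}--\ref{sec:tech} we work on $\EV$, with arbitrary nonzero signals and with $\by$ differing from $\by^\circ$ in at most $\epsilon^2m$ entries.

For $\bx\in\X$ let $\sep(\bx)$ be the distance from $\bx$ to $\{0\}\cup(\X\setminus\T\bx)$. For a large absolute constant $C_1$, we split the complement of $\X$ into two regions:
\begin{itemize}
\item $\MR_1$ consists of the $\bz\notin\X$ with $\|\bz-\bx\|\le L^{-C_1}\sep(\bx)$, where $\bx$ is a point of $\X$ nearest to $\bz$;
\item $\MR_2$ consists of all other $\bz\notin\X$.
\end{itemize}

\begin{theorem}\label{thm:growth}
The equation $\Phi(\bz,\sigma)=\tau$ has exactly one solution $\sigma$ if $\bz\notin\X$, and none if $\bz\in\X$. The function $f$ is $C^1$ on $\F^n$ and $C^\infty$ outside $\X$, and
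\[
\dist(\bz,\X)^2\les f(\bz)\le\dist(\bz,\X)^2,\qquad \|\nabla f(\bz)-\nabla f(\bz')\|\les\|\bz-\bz'\|.
\]
\end{theorem}

\begin{theorem}\label{thm:R1}
If $\bz\in\MR_1$ and $\bx$ is the nearest point of $\X$, then
\[
\langle\nabla f(\bz),\bz-\bx\rangle\ges\|\bz-\bx\|^2 .
\]
\end{theorem}

\begin{theorem}\label{thm:R2}
At every $\bz\notin\X$, and in particular on $\MR_2$,
\[
\|\nabla f(\bz)\|\ge L^{-C}\dist(\bz,\X)\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f(\bz))\le-L^{-C}.
\]
\end{theorem}

By Theorem~\ref{thm:growth}, $f$ is coercive and nonnegative and vanishes exactly on $\X$. By Theorem~\ref{thm:R1}, it has no critical point in $\MR_1$. By Theorem~\ref{thm:R2}, every critical point in $\MR_2$ has a direction of negative curvature and is not a local minimizer. Lemma~\ref{lem:uniform} gives $\mathbb P(\EV)\ge1-(K+1)e^{-c\epsilon^2m}$ for $m\ge C\epsilon^{-2}n$. Since $\epsilon^2=L^{-6C_0}p^2$ and $K+1\le L$, Theorem~\ref{thm:main} follows.

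\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}
\subsection{Technical lemmas}
The first two lemmas concern the deterministic function $\bar\Phi$. Given $(\bz,\sigma)$, write
\[
s=s(\bx)=\frac{\|\bz-\bx\|^2}{\sigma^2},\qquad s_*=\min_{\bx\in\X}s(\bx),\qquad J=N\int(1+s)^{-\beta-1}d\mu .
\]

\begin{lemma}\label{lem:ideal}
For all $\bz,\sigma$ and all $\alpha\ge1$,
\begin{equation}\label{eq:twosided}
\frac w4(2+2s_*)^{-\alpha}\le N\int(1+s)^{-\alpha}d\mu\le(1+s_*)^{1-\alpha},
\end{equation}
and $|\D\bar\Phi|\les1$. If $\tau/2\le\bar\Phi(\bz,\sigma)\le2\tau$, then
\begin{equation}\label{eq:level}
1\le s_*\les1,\qquad\sigma\partial_\sigma\bar\Phi\ge\tau,\qquad J\ges1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sub}
If $s_*\ge1$, there are orthonormal vectors $\bv_1,\cdots,\bv_D$, with $D\le2K+1$, such that
\[
\sigma^2\sum_{i=1}^D\partial_{\bv_i}^2\bar\Phi+\sigma\|\nabla_{\bz}\bar\Phi\|\ge2\beta J .
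\]
\end{lemma}

The other three lemmas compare the data with $\bar\Phi$. The function that $\hat c$ estimates is
\[
\bar c(t)=\sum_{j=1}^rp_jG(\|\bx_j\|^2/t^2),\qquad \bar c(0+)=0,\quad \bar c(\infty)=p_* .
\]

\begin{lemma}\label{lem:sum}
For all $\bz$ and $\sigma$,
\[
\left|\D\left[\frac1m\sum_{k=1}^m\chi_k\Gamma_k+N\Big(\frac\sigma t\Big)^{2\beta}\bar c(t)-p_*\bar\Phi\right]\right|\les\eta\,p_* .
\]
\end{lemma}

\begin{lemma}\label{lem:cal}
The function $\hat c$ is finite and smooth, and $|(t\partial_t)^l(\hat c-\bar c)(t)|\les\eta\,p_*$ for all $t>0$ and $l=0,1,2$. In particular, $|\hat p-p_*|\les\eta\,p_*$.
\end{lemma}

\begin{lemma}\label{lem:compare}
The function $\Phi$ is smooth on $\F^n\times(0,\infty)$, and $|\D(\Phi-\bar\Phi)|\les\eta$ there.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:growth}}
By Lemma~\ref{lem:compare} and the choice of $C_0$, we have $|\D(\Phi-\bar\Phi)|\le\tau/2$. If $\bz\in\X$, then \eqref{eq:twosided} gives $\bar\Phi\ge\frac w42^{-\beta}>2\tau$ for every $\sigma$. Hence $\Phi>\tau$ for every $\sigma$, and $f(\bz)=0$.

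Let $\bz\notin\X$. Then $\bar\Phi\to0$ as $\sigma\to0$ by \eqref{eq:twosided}, and $\bar\Phi\to1$ as $\sigma\to\infty$. So $\Phi=\tau$ has a solution. At any solution $\tau/2\le\bar\Phi\le2\tau$, so \eqref{eq:level} holds and
\begin{equation}\label{eq:transversal}
\tau/2\le\sigma\partial_\sigma\Phi\les1 .
\end{equation}
Every crossing is upward, so there is only one, say $\sigma(\bz)$. It is smooth by the implicit function theorem, and $f=\sigma(\bz)^2=\dist(\bz,\X)^2/s_*$. This gives the bounds on $f$.

Since $|\D\Phi|\les1$, formulas \eqref{eq:grad} and \eqref{eq:hess} together with \eqref{eq:transversal} give $\|\nabla f\|\les\dist(\bz,\X)$ and $\|\nabla^2f\|\les1$ outside $\X$. On $\X$ the gradient exists and vanishes, because $0\le f\le\dist(\cdot,\X)^2$. Thus $f$ is $C^1$. A segment meets $\X$ in finitely many points, so integrating the Hessian along it gives the Lipschitz bound. \qed

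\subsection{Proof of Theorem~\ref{thm:R1}}
Let $\sigma=\sigma(\bz)$, $\bze=\bz/\sigma$, $\bxi=\bx/\sigma$, $\bv=\bze-\bxi$ and $R=\sep(\bx)/\sigma$. Then $\|\bv\|^2=s_*$ and $\|\bxi\|\ge R\ge L^{C_1}\sqrt{s_*}$. We claim that for every $\bxi'\in\X/\sigma$, with $s=\|\bze-\bxi'\|^2\ge s_*$,
\begin{equation}\label{eq:inner}
\langle\bze-\bxi',\bv\rangle\ge s_*-4s\sqrt{s_*}/R .
\end{equation}
Suppose first that $\bxi'=\theta\bxi$. Since $\bx$ is nearest to $\bz$ in its orbit, $\bxi^*\bv$ is real, and the left side equals $s_*+(1-\mathrm{Re}\,\theta)\langle\bxi,\bv\rangle$. Moreover
\[
1-\mathrm{Re}\,\theta=\frac{\|\bxi-\bxi'\|^2}{2\|\bxi\|^2}\le\frac{2s}{\|\bxi\|^2},
\]
which gives \eqref{eq:inner}. If $\bxi'$ lies in another orbit, then $\sqrt s\ge R/2$. The left side is then at least $-\sqrt{ss_*}\ge s_*-2\sqrt{ss_*}$, which again gives \eqref{eq:inner}.

The logarithmic gradient of $N$ in $\bze$ has norm at most $1/\|\bze\|\le2/R$. Differentiating \eqref{eq:ideal} and using \eqref{eq:inner} and $\bar\Phi\le1$, we obtain
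\[
-\langle\nabla_{\bz}\bar\Phi,\bz-\bx\rangle\ge2\beta s_*J-(8\beta+2)\sqrt{s_*}/R\ge2\beta J-(8\beta+2)L^{-C_1}.
\]
By \eqref{eq:level} this is $\ges1$ when $C_1$ is large. By Lemma~\ref{lem:compare} the same holds for $\Phi$. Now \eqref{eq:grad} and \eqref{eq:transversal} give $\langle\nabla f,\bz-\bx\rangle\ges\sigma^2\ges\|\bz-\bx\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:R2}}
Let $\sigma=\sigma(\bz)$ and suppose that $\|\nabla f(\bz)\|\le\kappa\dist(\bz,\X)$ with $\kappa\le1$. By \eqref{eq:level}, the numbers $\alpha_{\bv}$ in \eqref{eq:grad} satisfy $|\alpha_{\bv}|\les\kappa$ for all unit vectors $\bv$. Hence $\sigma\|\nabla_{\bz}\Phi\|\les\kappa$, and Lemma~\ref{lem:compare} gives $\sigma\|\nabla_{\bz}\bar\Phi\|\les\kappa+\eta$.

Take $\kappa=L^{-C}$ with $C$ large. Since $J\ges1$, we then have $\sigma\|\nabla_{\bz}\bar\Phi\|\le\beta J$. As $2K+1\le\beta$, Lemma~\ref{lem:sub} provides a unit vector $\bv$ with $\sigma^2\partial_{\bv}^2\bar\Phi\ge J$. By Lemma~\ref{lem:compare}, $\sigma^2\partial_{\bv}^2\Phi\ge J/2$. All remaining terms in \eqref{eq:hess} are $\les\kappa$ in absolute value. Using \eqref{eq:transversal}, and increasing $C$ if necessary, we conclude that $-\partial_{\bv}^2f(\bz)\ges1$. \qed

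\section{Proofs of technical lemmas}\label{sec:tech}
We continue to write $\bze=\bz/\sigma$, so that $N=(1+\|\bze\|^2)^{(d-1)/2}$. For complex vectors or scalars $\bze,\bxi$ we will use the elementary integral
\begin{equation}\label{eq:circle}
\int_\T\frac{d\theta}{1+\|\bze-\theta\bxi\|^2}=\Big((1+\|\bze\|^2+\|\bxi\|^2)^2-4|\bze^*\bxi|^2\Big)^{-1/2}\le(1+\|\bze\|^2)^{-1/2}.
\end{equation}
The inequality follows from $(1+a^2+b^2)^2-4a^2b^2=(1+(a-b)^2)(1+(a+b)^2)$.

\subsection{Proof of Lemma~\ref{lem:ideal}}
In the real case, \eqref{eq:twosided} holds because $N=1$ and each point of $\X$ has mass at least $w/2$. In the complex case the upper bound follows from \eqref{eq:circle}. For the lower bound, let $\bxi$ be a point of $\X/\sigma$ nearest to $\bze$. Then $\bze^*\bxi$ is real, and
\[
0\le\bze^*\bxi\le\|\bze\|^2+\|\bze\|\sqrt{s_*}\le N^2(1+s_*).
\]
For $|\phi|\le1/N$ it follows that
\[
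1+\|\bze-e^{i\phi}\bxi\|^2\le1+s_*+\phi^2\bze^*\bxi\le2+2s_*.
\]
This arc has mass at least $w/(\pi N)$, which proves \eqref{eq:twosided}.

Direct differentiation gives $|\D N|\le CN$ and $|\D\, G(s)|\le C\beta^2G(s)$. Hence $|\D\bar\Phi|\les\bar\Phi\le1$.

Now let $\tau/2\le\bar\Phi\le2\tau=\frac w44^{-\beta}$. Taking $\alpha=\beta$ in \eqref{eq:twosided} gives $s_*\ge1$ and $(1+s_*)^{\beta-1}\le2/\tau\les1$. Taking $\alpha=\beta+1\le2(\beta-1)$ gives $J\ge\frac w42^{-\beta-1}(\tau/2)^2\ges1$. Finally, since $s\ge1$ on $\X$,
\[
\sigma\partial_\sigma\bar\Phi=N\int\Big(\frac{2\beta s}{1+s}-\frac{(d-1)\|\bze\|^2}{1+\|\bze\|^2}\Big)G(s)\,d\mu\ge(\beta-1)\bar\Phi\ge\tau .
\]
This proves \eqref{eq:level}. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}
Let $V$ be a real subspace of dimension $D\le2K+1$ containing $\X$ and $\bz$. In the complex case, enlarge it if necessary so that $D\ge3$. Let $\Delta_V$ be the Laplacian along $V$ in the variable $\bze$. For $\bxi\in V$, $s=\|\bze-\bxi\|^2$ and $\alpha>0$,
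\begin{equation}\label{eq:lap}
\Delta_V(1+s)^{-\alpha}=2\alpha\big[(2\alpha+2)s-D(1+s)\big](1+s)^{-\alpha-2}.
\end{equation}
If $\alpha=\beta\ge D$ and $s\ge1$, the bracket is at least $1+s$. Integrating over $\mu$ gives $N\Delta_V(\bar\Phi/N)\ge2\beta J$. On the other hand,
\[
N\Delta_V(\bar\Phi/N)=\Delta_V\bar\Phi-2\langle\nabla_{\bze}\log N,\nabla_{\bze}\bar\Phi\rangle+N\bar\Phi\,\Delta_V(1/N).
\]
Here $\|\nabla_{\bze}\log N\|\le1/2$. The last term vanishes in the real case. In the complex case it is nonpositive, by \eqref{eq:lap} with $\alpha=1/2$, $\bxi=0$ and $D\ge3$. Any orthonormal basis of $V$ therefore has the required property. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
Expectations in this proof refer to the unaltered data $\by^\circ$, with the signals and $(\bz,\sigma)$ held fixed. Call a function $\Psi:\F\to\R$ \emph{tame} if it and its derivatives of order at most two are $\les e^{-|u|/2}$ in absolute value.

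\paragraph{The mean without $\chi_k$.} For $k\in S_0$, identity \eqref{eq:heat} gives $\E\,\Gamma_k=0$. For $k\in S_j$ with $j\ge1$, we may replace $\theta b_k$ by $\theta\ba_k^*\bx_j$ in the integral over $\T$. Then \eqref{eq:heat} gives
\[
\E\,\Gamma_k=N\int_\T G(\|\bz-\theta\bx_j\|^2/\sigma^2)\,d\theta-N(\sigma/t)^{2\beta}G(\|\bx_j\|^2/t^2).
\]
Consequently,
\begin{equation}\label{eq:mean}
\frac1m\sum_k\E\,\Gamma_k+N(\sigma/t)^{2\beta}\bar c(t)=p_*\bar\Phi .
\end{equation}

\paragraph{The form of the derivatives.} Write $U=\ba_k^*\bze$ and $B=b_k/\sigma$. We have $\chi_k=1/(1+\rho)$ with $\rho=\delta^2t^2/(\sigma^2+y_k)$, and $|\D\rho|\le C\rho$. Therefore $|\D\chi_k|\le C\chi_k$ and $|\D(1-\chi_k)|\le C(1-\chi_k)$. Also $|\D t|\le Ct$.

Let $\omega$ stand for $\chi_k$ or $1-\chi_k$. By the product rule and Lemma~\ref{lem:h}, $\D(\omega\Gamma_k)$ is a sum of at most $C$ terms of the two forms
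\begin{align}
&A(b_k)\,Q(\ba_k)\int_\T\Psi(U-\theta B)\,d\theta,&&|A|\les N\omega,\label{eq:form1}\\
&A(b_k)\,\Psi(b_k/t),&&|A|\les N(\sigma/t)^{2\beta}\omega\le1.\label{eq:form2}
\end{align}
Here $\Psi$ is tame, $Q$ is as in Lemma~\ref{lem:uniform}, and $A$ is a rational function of bounded degree whose coefficients do not depend on $k$. These bounds also justify differentiating under the expectation.

\paragraph{The bias caused by $\chi_k$.} There is none in the real case. There is also none for $k\in S_0$, because then $\chi_k$ is deterministic and $\E\,\Gamma_k$ vanishes identically.

Let $\F=\C$ and $k\notin S_0$. Then $1-\chi_k\le\min\{1,\delta^2N^2/(1+B^2)\}$. The terms \eqref{eq:form2} with $\omega=1-\chi_k$ are thus $\les\delta^2N^{3-2\beta}\le\delta^2$. For the terms \eqref{eq:form1}, tameness and \eqref{eq:circle} give
\[
\int_\T|\Psi(U-\theta B)|\,d\theta\les e^{-||U|-B|/4}\,(1+|U|^2)^{-1/2}.
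\]
Write $U=\|\bze\|g$, where $g$ is the inner product of $\ba_k$ with a unit vector, and put $H=(1+|g|^{-2})^{1/2}$. We have
\[
\frac{N^2}{1+|U|^2}\le H^2,\qquad 1+|U|^2\le2(1+B^2)\big(1+(|U|-B)^2\big).
\]
So each term \eqref{eq:form1} with $\omega=1-\chi_k$ is $\les H\min\{1,\delta^2H^2\}|Q(\ba_k)|$ in absolute value. The conditional mean of $|Q(\ba_k)|$ given $g$ is at most $C(1+|g|^2)$, and $|g|$ has density $2ue^{-u^2}$. The expectation of such a term is therefore
\[
\les\int_0^\delta du+\delta^2\int_\delta^1u^{-2}\,du+\delta^2\le3\delta .
\]
Only $p_*m$ indices contribute, so
\begin{equation}\label{eq:bias}
\Big|\D\,\frac1m\sum_k\E\,(1-\chi_k)\Gamma_k\Big|\les\eta\,p_* .
\end{equation}

\paragraph{The fluctuation.} Take $\omega=\chi_k$. We express each term as an integral of functions $\varphi(U,b_k)Q(\ba_k)$ covered by Lemma~\ref{lem:uniform}, against a signed measure of total variation $\les1/\eta$.

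For \eqref{eq:form2}, and for \eqref{eq:form1} in the real case, it suffices to use $|A|\les1$ and
\begin{equation}\label{eq:layer}
\Psi(u)=\int_\R\Psi'(v)\,\mathbf 1\{v<u\}\,dv\quad(u\in\R),\qquad\int_\R|\Psi'|\les1 .
\end{equation}

Consider \eqref{eq:form1} in the complex case. Since $\chi_k\le1/(2\sqrt\rho)$, we have $|A|/(1+B)\les1/\eta$. Parametrize the circle by
\[
\theta_v=\frac U{|U|}\cdot\frac{1+B+iv}{1+B-iv},\qquad v\in\R,
\]
with $U/|U|=1$ if $U=0$. Put $W_v=U-\theta_vB$ and $\tilde\Psi(u)=(1+|u|^2)\Psi(u)$. A change of variables gives
\[
(1+B)\int_\T\Psi(U-\theta B)\,d\theta=\frac1\pi\int_\R\frac{\tilde\Psi(W_v)}{Z_v}\,dv,
\]
where
\[
Z_v=(1+|W_v|^2)\Big(1+\frac{v^2}{(1+B)^2}\Big)=1+(|U|-B)^2+v^2\,\frac{1+(|U|+B)^2}{(1+B)^2}\ge1+\frac{v^2}2 .
\]
Next,
\[
\tilde\Psi(W_v)=\int_{\R^2}\partial_1\partial_2\tilde\Psi(u)\,\mathbf 1\{u_1<\mathrm{Re}\,W_v,\ u_2<\mathrm{Im}\,W_v\}\,du,\qquad\int_{\R^2}|\partial_1\partial_2\tilde\Psi|\les1 .
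\]
For fixed $u$ and $v$, the product of this indicator with $A/((1+B)Z_v)$ is a semialgebraic function of $(U,b_k)$ of bounded complexity. Its absolute value is $\les\eta^{-1}(1+v^2)^{-1}$, which is integrable in $v$. This is the required representation.

Lemma~\ref{lem:uniform} now gives
\[
\Big|\D\,\frac1m\sum_k\big(\chi_k\Gamma_k-\E\,\chi_k\Gamma_k\big)\Big|\les\epsilon/\eta\le\eta\,p_* .
\]
Combining this with \eqref{eq:mean} and \eqref{eq:bias} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cal}}
Let $\bar\BM(t)$ be the expectation of $\BM(t)$ for the unaltered data. The indices in $S_0$ contribute nothing to it. With $s_j=\|\bx_j\|^2/t^2$, identity \eqref{eq:stein} gives
\[
\bar\BM(t)=\frac{2\beta}d\sum_{j=1}^rp_j\,s_j(1+s_j)^{-\beta-1}\,\frac{\bx_j\bx_j^*}{\|\bx_j\|^2}.
\]
This matrix is positive semidefinite, has rank at most $K$, and satisfies
\begin{equation}\label{eq:Mbar}
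t\bar c\,'(t)=d\tr\bar\BM(t),\qquad-2\beta\bar\BM\preceq t\bar\BM'\preceq2\beta\bar\BM .
\end{equation}
By \eqref{eq:layer} and Lemma~\ref{lem:uniform}, both $\|\BM-\bar\BM\|$ and $\|t\BM'-t\bar\BM'\|$ are $\les\epsilon=\eta\lambda$, uniformly in $t$. Hence both are at most $\lambda$.

Put $\Lambda=\tr T(\BM)$, a smooth nonnegative function of $t$. We have $u-2\lambda\le T(u)\le(u-\lambda)_+$. Weyl's inequality and the rank bound give
\[
0\le\tr\bar\BM-\Lambda\le\min\{3K\lambda,\tr\bar\BM\}\le(3K\lambda\tr\bar\BM)^{1/2}.
\]
This shows that $\hat c$ is finite and proves the case $l=1$. It also proves the case $l=0$, because
\[
|\hat c(t)-\bar c(t)|\les\sum_j\sqrt{\lambda p_j}\int_0^\infty s^{1/2}(1+s)^{-(\beta+1)/2}\,\frac{ds}s\les\sqrt{\lambda p_*}\le\eta\,p_* .
\]
The norms of the signals have disappeared from this bound because $dt/t$ is invariant under scaling.

For $l=2$, let $\BP=T'(\BM)$. Then $0\preceq\BP\preceq\BI$, the rank of $\BP$ is at most $K$, and $\Lambda'=\tr(\BP\BM')$. By \eqref{eq:Mbar},
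\[
|t\Lambda'-\tr(t\bar\BM')|\le K\lambda+2\beta\tr\big((\BI-\BP)\bar\BM\big).
\]
The matrix $\BI-\BP$ vanishes on the eigenvectors of $\BM$ with eigenvalue at least $2\lambda$. Hence $(\BI-\BP)^{1/2}\bar\BM(\BI-\BP)^{1/2}\preceq3\lambda\BI$. The left side has rank at most $K$, so its trace is at most $3K\lambda$. This proves the case $l=2$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
By Lemma~\ref{lem:cal}, $p_*/2\le\hat p\le2p_*$, and $\Phi$ is smooth. We have $|\D t|\le Ct$ and $|\D(N(\sigma/t)^{2\beta})|\les1$. The chain rule and Lemma~\ref{lem:cal} therefore allow us to replace $\bar c$ by $\hat c$ in Lemma~\ref{lem:sum}. This gives $|\D(\hat p\,\Phi-p_*\bar\Phi)|\les\eta\,p_*$. Divide by $\hat p$, and use $|\hat p-p_*|\les\eta\,p_*$ and $|\D\bar\Phi|\les1$. \qed

\section{Conclusion and outlook}\label{sec:concl}
A system of Gaussian quadratic equations need not be consistent in order to admit a loss function without spurious local minima at a sample size proportional to $n$. It is enough that a positive fraction of the equations come from boundedly many signals, each with a fixed share, and that the partition and the outliers be independent of the measurement vectors.

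Several questions remain. Our constant is exponential in $K$. Section~\ref{sec:illus} explains why this construction needs an exponentially small level $\tau$, and we do not know whether another loss achieves a polynomial dependence. The identity behind $h$ is specific to Gaussian vectors, so other measurement models need a new idea. Finally, we have assumed that the correct equations hold exactly. With dense noise one would want to stop the scale $\sigma$ at the noise level and determine the accuracy of the resulting minimizers.

\appendix
\section{Auxiliary lemmas}
\begin{lemma}\label{lem:h}
The function $h$ and its derivatives of order at most four are bounded in absolute value by $C^Ke^{-|u|}$. For $s\ge0$ and $u\in\F$,
\begin{align}
\E\,h(\sqrt s\,g-u)&=G(s)\,h\big(u/\sqrt{1+s}\big),\label{eq:heat}\\
\E\big[h(\sqrt s\,g)(1-|g|^2)\big]&=-\tfrac2d\,sG'(s).\label{eq:stein}
\end{align}
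\end{lemma}
\begin{proof}
By Fourier inversion,
\[
h(u)=\frac1Z\int_{\R^d}e^{i\omega\cdot u}(\omega\cdot\omega)^qe^{-\omega\cdot\omega/(2d)}\,d\omega,\qquad Z=\int_{\R^d}|\omega|^{2q}e^{-|\omega|^2/(2d)}\,d\omega .
\]
Shifting the contour from $\omega$ to $\omega+iu/|u|$ bounds the derivatives in question by
\[
Ce^{-|u|}Z^{-1}\int(1+|\omega|^2)^{q+2}e^{-|\omega|^2/(2d)}\,d\omega\le C^qe^{-|u|}.
\]
Averaging over $\sqrt s\,g$ multiplies the integrand by $e^{-s|\omega|^2/(2d)}$, and rescaling $\omega$ gives \eqref{eq:heat}. The density of $\sqrt s\,g$ is a constant times $s^{-d/2}e^{-d|u|^2/(2s)}$. Differentiating $\E\,h(\sqrt s\,g)=G(s)$ in $s$ therefore gives \eqref{eq:stein}.
\end{proof}

A semialgebraic function has \emph{bounded complexity} if its graph is a Boolean combination of at most $k_0$ polynomial inequalities of degree at most $k_0$. The coefficients are unrestricted, and $k_0$ is an absolute constant large enough for the functions in Section~\ref{sec:tech}. Let $\tilde\ba\in\R^{dn+1}$ consist of the number $1$ followed by the real coordinates of $\ba$. We use two standard facts.
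\begin{enumerate}
\item[(F1)] Suppose that membership in a family of sets is decided by a fixed Boolean formula in boundedly many polynomial inequalities of bounded degree in $M$ real parameters. Then the family has VC dimension at most $CM$ \cite{GJ}.
\item[(F2)] For a family $\mathcal A$ of VC dimension at most $M\ge1$, fixed points $X_k$, fixed reals $Y_k$ and independent random signs $e_k$,
\[
\E\sup_{A\in\mathcal A}\Big|\sum_ke_kY_k\mathbf 1_A(X_k)\Big|\le C\Big(M\sum_kY_k^2\Big)^{1/2}.
\]
This is Dudley's entropy bound combined with the uniform covering bound for VC classes \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW}.
\end{enumerate}

\begin{lemma}\label{lem:uniform}
Let $\epsilon\in(0,1)$ and $m\ge C\epsilon^{-2}n$. There is an event $\EV$ of probability at least $1-(K+1)e^{-c\epsilon^2m}$ on which
\[
\left|\frac1m\sum_{k=1}^m\varphi(\ba_k^*\bze,b_k)Q(\ba_k)-\frac1m\sum_{k=1}^m\E\Big[\varphi\big(\ba_k^*\bze,\sqrt{y_k^\circ}\big)Q(\ba_k)\Big]\right|\le CK\epsilon .
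\]
The bound holds simultaneously for all signals, all $\bze\in\F^n$, all semialgebraic $\varphi:\F\times\R_+\to[-1,1]$ of bounded complexity, all $Q(\ba)=(\bv_1^\top\tilde\ba)(\bv_2^\top\tilde\ba)$ with $\|\bv_1\|,\|\bv_2\|\le1$, and all $\by$ that differ from $\by^\circ$ in at most $\epsilon^2m$ entries.
\end{lemma}
\begin{proof}
First let $\by=\by^\circ$, and consider the indices in one set $S_j$. Since $\varphi=-1+\int_{-1}^1\mathbf 1\{\varphi>u\}\,du$, it suffices to treat indicators.

By quantifier elimination, the condition $\varphi(\ba_k^*\bze,b_k)>u$ is semialgebraic, with complexity bounded in terms of $k_0$. Its variables are $(\ba_k^*\bze,\ba_k^*\bx_j)$ if $j\ge1$, and $(\ba_k^*\bze,b_k)$ if $j=0$. The parameters are $\bze$, $\bx_j$ and boundedly many coefficients, and only boundedly many Boolean formulas occur. By (F1), these conditions form a family $\mathcal A$ of VC dimension at most $Cn$.

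Fix a unit vector $\bv\in\R^{dn+1}$ and put $Y_k=(\bv^\top\tilde\ba_k)^2$. Let $\mathbf 1_{A,k}$ indicate that the $k$th observation satisfies condition $A$, and set
\[
Z_{\bv}=\sup_{A\in\mathcal A}\Big|\sum_{k\in S_j}\big(Y_k\mathbf 1_{A,k}-\E\,Y_k\mathbf 1_{A,k}\big)\Big| .
\]
Symmetrization requires independence but not identical distributions. With (F2) it gives $\E Z_{\bv}\le C\sqrt{nm}\le\epsilon m$. Now reveal the $\ba_k$ one at a time. The $k$th increment of the Doob martingale of $Z_{\bv}$ is at most $Y_k+\E Y_k$ in absolute value. Since $Y_k$ is sub-exponential and independent of the past, the conditional moment generating function of this increment is at most $e^{Cu^2}$ for $|u|\le c$. Hence
\[
\mathbb P(Z_{\bv}>2\epsilon m)\le e^{-c\epsilon^2m}.
\]
Take a union bound over $j$ and over a $1/4$-net of the unit sphere with at most $9^{dn+1}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. This proves the lemma for $\by=\by^\circ$.

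Now let $S$ be any set of at most $\epsilon^2m$ indices and let $\bv$ be any unit vector. The indicator $\mathbf 1\{Y_k>1/\epsilon\}$ has the form $\varphi(\ba_k^*\bze,b_k)$. By what was just proved,
\[
\frac1m\sum_{k\in S}Y_k\le\epsilon+\E\big[Y_1\mathbf 1\{Y_1>1/\epsilon\}\big]+CK\epsilon\le C'K\epsilon .
\]
By Cauchy--Schwarz, altering the entries in $S$ changes the sum in the lemma by at most $2C'K\epsilon$.
\end{proof}

\section{Gradient and Hessian of the loss function}
Let $\bz\notin\X$ and $\sigma=\sigma(\bz)$, and let a dot denote $\sigma\partial_\sigma$. Differentiating $\Phi(\bz,\sigma(\bz))=\tau$ and $f=\sigma^2$ along a unit vector $\bv$ gives
\begin{equation}\label{eq:grad}
\partial_{\bv}f=2\sigma\alpha_{\bv},\qquad\alpha_{\bv}=-\frac{\sigma\partial_{\bv}\Phi}{\dot\Phi}.
\end{equation}
A second differentiation gives
\begin{equation}\label{eq:hess}
\partial_{\bv}^2f=4\alpha_{\bv}^2-\frac2{\dot\Phi}\Big(\sigma^2\partial_{\bv}^2\Phi+2\alpha_{\bv}\,\sigma\partial_{\bv}\dot\Phi+\alpha_{\bv}^2\,\ddot\Phi\Big).
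\end{equation}
Every derivative of $\Phi$ in these formulas has the form $\D\Phi$.

\section{A low-degree barrier at $n/p^2$}\label{app:lowdeg}
The following computation specializes the low-degree analysis of single-index models in \cite{DPLB}. It is not used in the proof of Theorem~\ref{thm:main}. Let $\F=\R$. Under $\mathbb P_0$, the $y_k$ are independent $\chi^2_1$ variables, independent of the $\ba_k$. Under $\mathbb P_1$, a unit vector $\bx$ is drawn uniformly, and each $y_k$ is replaced by $(\ba_k^\top\bx)^2$ independently with probability $p$.

\begin{proposition}
Suppose that $\vartheta=(2p^2m+D)/n<1$. Let $F$ be a polynomial of degree at most $D$ in $\ba_1,\cdots,\ba_m$ whose coefficients are square integrable functions of $\by$. Then
\[
(\E_1F-\E_0F)^2\le\frac{\vartheta}{1-\vartheta}\,\mathrm{Var}_0F .
\]
\end{proposition}
\begin{proof}
The vector $\by$ has the same law under both measures and is independent of $\bx$. Let $H_\alpha$ denote the orthonormal Hermite polynomials. For $l=|\alpha|\ge1$, the mean $\E_1[H_\alpha(\ba_k)\mid\bx,\by]$ vanishes if $l$ is odd and equals $pH_l(\sqrt{y_k})\sqrt{l!/\alpha!}\,\bx^\alpha$ if $l$ is even.

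Expand $F$ in Hermite polynomials and apply Cauchy--Schwarz. Let $\rho=\bx^\top\bx'$ for an independent copy $\bx'$ of $\bx$. The ratio $(\E_1F-\E_0F)^2/\mathrm{Var}_0F$ is at most the expectation of the terms of degree $1,\cdots,D$ in
\[
\Big(1+\frac{p^2\rho^2}{1-\rho^2}\Big)^m .
\]
Since $\E\rho^{2j}\le(2/n)^jj!$, the term of degree $2j\le D$ contributes at most
\[
\sum_{i=1}^j\binom mi p^{2i}\binom{j-1}{i-1}\Big(\frac2n\Big)^jj!\le\sum_{i=1}^j\binom ji\Big(\frac{2p^2m}n\Big)^i\Big(\frac{2j}n\Big)^{j-i}\le\vartheta^j .
\]
Summing over $j\ge1$ finishes the proof.
\end{proof}

\end{document}
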